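# Placebo Discontinuity Design by Balancing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression discontinuity designs can fail when units sort around the cutoff. Singh and Stewart show that a placebo treatment and a placebo outcome restore identification, and that a bias-corrected local instrumental variable estimator is asymptotically normal. We give short, self-contained proofs of both theorems. Identification follows from one conditional mean identity. Normality follows from writing the estimator with weights that exactly balance quadratics in the running variable and the mean of the placebo outcome. The leading bias then cancels in the sample and never has to be computed. The argument also proves that the variance estimator is consistent, and it reduces the asymptotic variance to two explicit terms.

## 1 Introduction

A regression discontinuity design (RDD) compares units on the two sides of a threshold for treatment. The comparison is causal when mean potential outcomes are continuous at the threshold (Hahn et al., 2001), which may fail if units manipulate the running variable. Singh and Stewart (2025), henceforth SS, require continuity only within strata of an unobserved confounder, and they use placebo variables to adjust for that confounder.

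SS prove two theorems. Their main result, Theorem 1, identifies the treatment effect, and its proof passes through five lemmas. Their Theorem 2 gives the limit distribution of a bias-corrected estimator. Its proof derives the asymptotic bias of each component regression, expands each estimated bias, matches the two, and assembles a block covariance matrix. This takes eleven lemmas and a corollary, in addition to separate equivalence and consistency results. We know of no other proof of either theorem.

In this paper, we prove both theorems under the conditions of SS, and for the same estimator, without using any of their lemmas. For identification, the ingredients are theirs and the saving is in the organization: one identity for the residual of a candidate bridge replaces the five lemmas. For inference, the argument is different. We describe each regression by the balance equations that its weights satisfy. These equations remove the bias exactly through second order, so one elementary lemma on kernel averages completes the proof. Solving the same equations in the limit gives the variance in closed form.

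Several ideas come from earlier work. The decomposition of the mean outcome by treatment probability is that of Hahn et al. (2001). Confounding bridges, and the use of completeness to recover them, are due to Miao et al. (2018a,b). Polynomial reproduction and equivalent kernels are classical (Fan and Gijbels, 1996). Robust bias correction is due to Calonico et al. (2014), and Calonico et al. (2018) relate it to higher order kernels. Exact balance of regression weights is studied by Chattopadhyay and Zubizarreta (2023), and for instrumental variables by Chattopadhyay et al. (2023).

The closest argument we know is in Ham et al. (2026), who build on Takatsu and Westling (2025). They control the smoothing bias of a proximal dose-response estimator by noting that its corrected kernel reproduces quadratics. Their kernel is a function of the smoothing variable alone, whereas ours also involves an instrument and must balance an endogenous regressor. A related literature writes covariate-adjusted RDD as ordinary RDD with an adjusted outcome (Calonico et al., 2019; Noack et al., 2021). There, the covariate mean does not jump, so error in the adjustment coefficient is negligible. Here it contributes at first order.

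Section 2 shows the idea in an example. Section 3 treats identification, Section 4 derives the weights, and Section 5 treats inference. Section 6 is a discussion. The appendix contains all proofs.

## 2 Example: Uniform kernel

Let the placebo outcome $W$ and placebo treatment $Z$ be scalars. Below the cutoff $0$, suppose that $Y=g(D)+W\gamma+\varepsilon$ with $\mathbb E[\varepsilon\mid D,Z]=0$. The counterfactual of interest is $g(0)+\mu_+\gamma$, where $\mu_+$ is the mean of $W$ just above the cutoff.

For this illustration only, let $x=D/h$ be uniform on $(-1,0)$ and independent of $(W,Z)$. Consider the weight
$$
a=9-36|x|+30x^2+\lambda(Z-\mathbb EZ),\qquad \lambda=\frac{\mu_+-\mathbb EW}{\operatorname{Cov}(W,Z)}.
$$
Direct integration gives
$$
\mathbb E[a]=1,\qquad \mathbb E[ax]=\mathbb E[ax^2]=0,\qquad \mathbb E[aW]=\mu_+ .
$$
Since $\mathbb E[a\varepsilon]=0$, Taylor's theorem gives $\mathbb E[aY]=g(0)+\mu_+\gamma+o(h^2)$ for smooth $g$, whatever its curvature. Section 4 shows that the weights implicit in the SS estimator satisfy sample versions of these four equations exactly.

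## 3 Identification: One identity

### 3.1 Notation

Let $Y$ be the outcome, $A$ the binary treatment, $D$ the running variable, and $U$ the unobserved confounder. The cutoff is normalized to zero. Define
$$
p(d)=\mathbb E[A\mid D=d],\qquad m_a(d,u)=\mathbb E[Y(a,D,U,\eta_y)\mid D=d,U=u].
$$
The parameter of interest is
$$
\tau_0=\mathbb E[m_1(0,U)-m_0(0,U)\mid D=0].
$$

All statements concern $d$ in a neighborhood of zero. As in the proofs of SS, conditional laws are fixed versions, defined at every such $d$, and Assumptions 2 and 4 apply at the cutoff itself.

### 3.2 Assumptions

We keep the numbering of SS and state only the parts that we use.

**Assumption 1** (RDD). The one-sided limits $p_\pm$ of $p$ at zero exist, and $p_+\ne p_-$.

**Assumption 2** (Placebo variables).

- (Consistency and exclusion) $Y=Y(A,D,U,\eta_y)$, $W=W(U,\eta_w)$, and $A=A(D,\eta_a)$.
- (Selection) $Z\perp(\eta_y,\eta_a)\mid D,U$ and $\eta_w\perp(D,Z)\mid U$.
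- (Overlap) The densities satisfy $f(d\mid u)>0$ whenever $f(u)>0$.

**Assumption 3** (Conditional independence). $\eta_a\perp(\eta_y,U)\mid D$.

**Assumption 4** (Continuity). For every $u$, both $m_0(\cdot,u)$ and $m_1(\cdot,u)$ are continuous at zero.

**Assumption 5** (Confounding bridge). Some bounded function $H$ satisfies, for each $d\neq0$,
$$
\mathbb E[Y\mid D=d,U]=\mathbb E[H(d,W)\mid D=d,U]\quad\text{almost surely.}
$$

**Assumption 6** (Completeness). For each $d\ne0$, if $\mathbb E[\phi(U)\mid D=d,Z]=0$ almost surely, then $\phi(U)=0$ almost surely.

The restrictions of $H$ to $d>0$ and $d<0$ are the bridges that SS call $h_+$ and $h_-$.

### 3.3 Main identification result

**Theorem 1** (Placebo identification; SS, Theorem 1). *Under Assumptions 1–5, the limits*
$$
L_\pm=\lim_{d\to0\pm}\int H(d,w)\,\mathrm d\mathbb P(w\mid D=0)
$$
*exist, and*
$$
\tau_0=\frac{L_+-L_-}{p_+-p_-}.
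$$
*Moreover, $G=H$ solves the observable equation*
$$
\mathbb E[Y-G(d,W)\mid D=d,Z]=0,\qquad d\neq0. \tag{1}
$$
*If Assumption 6 also holds, all integrable solutions $G$ give the same value of $\int G(d,w)\,\mathrm d\mathbb P(w\mid D=0)$, so $\tau_0$ is identified. In the sharp design $A=1(D\ge0)$, Assumption 3 is automatic and $\tau_0=L_+-L_-$.*

Here "integrable" means that $G(d,W)$ is integrable given $D=d$ and given $D=0$.

## 4 Estimation: Balancing weights

Like SS, we now take an i.i.d. sample from a sharp design, with $\dim Z=\dim W$ and a partially linear bridge:
$$
H(d,w)=g_\pm(d)+w^\top\gamma_\pm\qquad\text{for }\pm d>0. \tag{2}
$$

### 4.1 Algorithm

Let $h$ be the main bandwidth and $b$ the bandwidth for bias correction. Write
$$
N=nh,\qquad \xi=h/b,\qquad x=D/h,\qquad \langle F\rangle=\frac1N\sum_{i=1}^nF_i .
$$

Fix a side of the cutoff. Let $K_1=K(x)$ and $K_2=K(\xi x)$ on that side, and set both to zero on the other. Let $r_1=(1,x)^\top$ and $r_2=(1,x,x^2)^\top$. The *degree $j$ instrumental variable (IV) fit* of a response $S$ is
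$$
\hat\theta=\hat\Psi^{-1}\Big\langle K_j\begin{pmatrix}r_j\\ Z\end{pmatrix}S\Big\rangle,\qquad 
\hat\Psi=\Big\langle K_j\begin{pmatrix}r_j\\ Z\end{pmatrix}\begin{pmatrix}r_j\\ W\end{pmatrix}^{\!\top}\Big\rangle. \tag{3}
$$
The *least squares (LS) fit* is the same with $Z$ and $W$ deleted. We use it only on the right side, and we apply it to vector responses coordinatewise.

The estimator is built from the following quantities.

- $\hat\alpha_\pm$ and $\hat\gamma_\pm$ are the intercept and the coefficient on $W$ in the degree 1 IV fits of $Y$. Put $\hat\delta=\hat\gamma_+-\hat\gamma_-$ and $\delta=\gamma_+-\gamma_-$.
- $\hat\beta$ is the intercept in the degree 1 LS fit of $W$.
- $\hat c_\pm$ and $\hat c_w$ are the coefficients on $x^2$ in the degree 2 IV fits of $Y$ and the degree 2 LS fit of $W$.
- $B_\pm$ is $(1,0,\hat\beta^\top)$ times the degree 1 IV fit of $x^2$, and $B_w$ is the intercept in the degree 1 LS fit of $x^2$.

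The bias-corrected estimator is
$$
\hat\tau=\hat\alpha_+-\hat\alpha_-+\hat\beta^\top\hat\delta-\big(B_+\hat c_+-B_-\hat c_-+B_w\,\hat\delta^\top\hat c_w\big). \tag{4}
$$
This is $\hat\tau^{\rm rbc}_{\rm pdd}$ in equation (4) of SS. In their notation,
$$
B_\pm=\hat{\mathbf e}_{+,w}^\top\hat\Psi_{\pm,1}^{-1}\hat\Omega_\pm,\quad 
B_w=\mathbf e_0^\top\hat\Gamma_{+,1}^{-1}\hat\Lambda_+,\quad 
\hat c_\pm=\tfrac{h^2}2\hat g^{(2)}_\pm(0),\quad 
\hat c_w=\tfrac{h^2}2\hat\mu^{(2)}_{+,w}(0).
$$

### 4.2 Equivalence: Bias correction as balance

By (3), any linear combination of fitted coefficients is a weighted sum of the response:
$$
t^\top\hat\theta=\langle\omega S\rangle,\qquad 
\omega=t^\top\hat\Psi^{-1}K_j\begin{pmatrix}r_j\\ Z\end{pmatrix},\qquad 
\Big\langle\omega\begin{pmatrix}r_j\\ W\end{pmatrix}\Big\rangle=t. \tag{5}
$$
We call $\omega$ the *weight with target $t$*. The last equality is its balance equation.

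Let $\ell_\pm$ be the degree 1 IV weights with target $(1,0,\hat\beta^\top)$, and let $q_\pm$ be the degree 2 IV weights with target $(0,0,1,0^\top)$. Let $\ell_w$ and $q_w$ be the LS weights with targets $(1,0)$ and $(0,0,1)$. Define the corrected weights
$$
a_\bullet=\ell_\bullet-\langle\ell_\bullet x^2\rangle\,q_\bullet,\qquad \bullet\in\{+,-,w\}.
$$

**Proposition 1** (Estimator equivalence). *Whenever the fits exist,*
$$
\langle a_\bullet\rangle=1,\qquad\langle a_\bullet x\rangle=\langle a_\bullet x^2\rangle=0,\qquad\langle a_\pm W\rangle=\hat\beta, \tag{6}
$$
*and*
$$
\hat\tau=\langle(a_+-a_-)Y\rangle+\hat\delta^\top\big(\langle a_wW\rangle-\hat\beta\big). \tag{7}
$$

## 5 Bias corrected inference

### 5.1 Regularity conditions

Let $\mu(d)=\mathbb E[W\mid D=d]$, and define the residuals
$$
\varepsilon=Y-H(D,W),\qquad v=W-\mu(D),\qquad e=(\varepsilon,\ \varepsilon Z^\top,\ v^\top)^\top .
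$$

**Assumption 7** (Regularity conditions). On each side of the cutoff:

- (a) $g_\pm$ and $\mu$ are twice continuously differentiable up to the cutoff. Write $\mu_\pm$ for the limits of $\mu$.
- (b) $\mathbb E[Z\mid D=d]$, $\operatorname{Cov}(W,Z\mid D=d)$ and $\mathbb E[ee^\top\mid D=d]$ have finite limits $z_\pm$, $C_\pm$ and $S_\pm$. The limit of $\mathbb E[\varepsilon^2\mid D=d]$ is positive.
- (c) The density $f$ of $D$ has a finite, positive limit $f_\pm$.
- (d) $\mathbb E[|Z|^2\mid D=d]$ and $\mathbb E[|e|^{2+\zeta}\mid D=d]$ are bounded, for some $\zeta>0$.

**Assumption 8** (Kernel conditions). $K$ is nonnegative, symmetric and bounded, with bounded support and $\kappa=\int_0^\infty K>0$.

We also maintain two conditions that SS use without numbering them. First, the cutoff belongs to the right side, so $\mathbb E[W\mid D=0]=\mu_+$. Second, $C_\pm$ are invertible. By (11) below, this is equivalent to the existence of the inverses $\Psi_{\pm,1}^{-1}$ with which SS define their variance.

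**Remark 1** (Comparison of conditions). SS assume three derivatives. On the left they assume them for $\mathbb E[Y\mid D=d]$ and $\mu$, which covers $g_-(d)=\mathbb E[Y\mid D=d]-\mu(d)^\top\gamma_-$. As their proof does, we read continuity as holding up to the cutoff, and we read the moment bound on $Z\varepsilon$ with the residual of the relevant side. ◁

### 5.2 Asymptotic normality

Let $\hat\varepsilon$ be $Y-W^\top\hat\gamma_\pm$ minus the polynomial part of the degree 2 IV fit of $Y$. Let $\hat v$ be the residual from the degree 2 LS fit of $W$. In terms of the weights, the variance estimator of SS is
$$
\hat V=\langle\hat\psi^2\rangle,\qquad\hat\psi=(a_+-a_-)\hat\varepsilon+a_w\hat\delta^\top\hat v .
$$
Their display has the true $\delta$ in the term that comes from $\ell_w$. We use $\hat\delta$ throughout so that $\hat V$ is feasible. The proof covers either choice.

**Theorem 2** (Limit distribution; SS, Theorem 2). *In the setting above, suppose that Assumptions 1–5, 7 and 8 and equation (2) hold. Let $h=c_hn^{-1/5}$ and $b=c_bn^{-1/5}$. Then*
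$$
\sqrt{nh}\,(\hat\tau-\tau_0)\xrightarrow{d}\mathcal N(0,V),\qquad \hat V\xrightarrow{p}V,
$$
*where $V$ is the asymptotic variance of SS, defined in (13) below.*

The theorem does not require a formula for $V$, but the balance equations supply one. On $(0,\infty)$, let $\ell$ be $K(x)$ times a linear function and let $q$ be $K(\xi x)$ times a quadratic, chosen so that
$$
\int_0^\infty \ell\,r_1=(1,0)^\top,\qquad\int_0^\infty q\,r_2=(0,0,1)^\top .
$$
Then $k=\ell-\big(\int_0^\infty\ell x^2\big)q$ is the usual bias-corrected equivalent kernel.

**Proposition 2** (Variance). *Let $\lambda=(\kappa C_-)^{-1}(\mu_+-\mu_-)$. Under the conditions of Theorem 2,*
$$
\begin{aligned}
V={}&\frac1{f_+}\lim_{d\downarrow0}\operatorname{Var}(Y-W^\top\gamma_-\mid D=d)\int_0^\infty k(x)^2\,\mathrm dx\\
&+\frac1{f_-}\lim_{d\uparrow0}\mathbb E\Big[\varepsilon^2\int_0^\infty\big\{k(x)+K(x)\lambda^\top(Z-z_-)\big\}^2\mathrm dx\ \Big|\ D=d\Big].
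\end{aligned}
$$
*Moreover $V>0$, so Wald intervals based on $\hat V$ are asymptotically valid.*

The first term is the ordinary RDD variance for the adjusted outcome $Y-W^\top\gamma_-$. In the second, $\lambda$ carries the effect of estimating $\gamma_-$. It vanishes when the placebo outcome does not jump. With the uniform kernel and $b=h$, the expression in braces is the weight of Section 2.

## 6 Discussion

Each theorem rests on one exact identity. For identification, the mean residual of a candidate bridge given $(D,U,Z)$ does not depend on $Z$. For inference, the corrected weights balance $1$, $x$, $x^2$ and $W$. The second fact removes the need to characterize the bias of the uncorrected estimator, or to prove consistency separately.

The proof of Theorem 2 uses only that $h/b$ is fixed, $nh\to\infty$, and $nh^5$ is bounded. It therefore covers undersmoothing too. Like the theorem of SS, it concerns deterministic bandwidths and excludes weak proxies.

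## A Identification proof

*Proof of Theorem 1.* Put $m(d,u)=m_0(d,u)+p(d)\{m_1(d,u)-m_0(d,u)\}$. For any integrable $G$,
$$
\mathbb E[Y-G(d,W)\mid D=d,U,Z]=R_G(d,U),\qquad R_G(d,u)=m(d,u)-\int G(d,w)\,\mathrm d\mathbb P(w\mid u). \tag{8}
$$
Indeed, given $(D,U)$, the outcome is a function of $(\eta_y,\eta_a)$ and so is independent of $Z$ by Assumption 2. Its conditional mean is $m(d,U)$, because Assumption 3 makes $A$ conditionally independent of $\eta_y$, with mean $p(d)$. Finally, Assumption 2 gives $W$ the law $\mathbb P(\cdot\mid U)$ given $(D,U,Z)$.

We now average (8) in two ways.

1. *Over $U$ at the cutoff.* Let $Q$ be the law of $U$ given $D=0$. By overlap, it has the same null sets as the law of $U$ given $D=d$. Hence $R_G(d,U)=0$ almost surely implies
$$
\int G(d,w)\,\mathrm d\mathbb P(w\mid D=0)=\int m(d,u)\,\mathrm dQ(u). \tag{9}
$$
By (8), Assumption 5 says that $R_H=0$. So (9) holds for $H$, and $|m(d,\cdot)|\le\sup|H|$ almost surely under $Q$. As $d\to0\pm$, Assumptions 1 and 4 give
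$$
m(d,u)\to m_0(0,u)+p_\pm\{m_1(0,u)-m_0(0,u)\}.
$$
By bounded convergence along sequences, $L_\pm$ exist and $L_+-L_-=(p_+-p_-)\tau_0$.

2. *Over $U$ given $(D,Z)$.* By (8), the left side of (1) equals $\mathbb E[R_G(d,U)\mid D=d,Z]$. Thus $H$ solves (1). Under Assumption 6, every solution has $R_G=0$ and so satisfies (9), whose right side does not involve $G$.

In the sharp design, $\eta_a$ is absent and $p_+-p_-=1$. ∎

## B Equivalence proof

*Proof of Proposition 1.* By (5), $q_\bullet$ has moments $(0,0,1)$ against $(1,x,x^2)$, and $\langle q_\pm W\rangle=0$. Subtracting $\langle\ell_\bullet x^2\rangle q_\bullet$ from $\ell_\bullet$ therefore removes its $x^2$ moment and preserves its target. This is (6).

Also by (5),
$$
\langle\ell_\pm Y\rangle=\hat\alpha_\pm+\hat\beta^\top\hat\gamma_\pm,\quad\langle\ell_wW\rangle=\hat\beta,\quad\langle q_\pm Y\rangle=\hat c_\pm,\quad\langle q_wW\rangle=\hat c_w,\quad\langle\ell_\bullet x^2\rangle=B_\bullet .
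$$
Substituting these into (7) gives (4). ∎

## C Bias corrected inference

### C.1 Kernel averages

All weights vanish outside a fixed window $|x|\le M$. For large $n$, the window lies where the assumptions hold. The bandwidths satisfy $N\to\infty$ and $h^2=O(N^{-1/2})$.

By (1), $\mathbb E[\varepsilon\mid D,Z]=0$, and hence $\mathbb E[e\mid D]=0$.

Define $\rho\in(1,2)$ by $1/\rho=1/2+1/(2+\zeta)$. By Hölder's inequality and Assumption 7, the variable
$$
T=(1+|Z|)(1+|W|)
$$
and the entries of $ee^\top$ have bounded $\rho$th moments given $D$.

**Lemma C.1** (Kernel averages). *Let $\phi$ be a scalar function and $\Phi$ a matrix function, both bounded and supported in the window. Let $S$ be a function of one observation.*

- *(a) If $\mathbb E[|S|\mid D]$ is bounded, then $\langle|\phi(x)S|\rangle=O_p(1)$.*
- *(b) If $\mathbb E[|S|^\rho\mid D]$ is bounded and $\mathbb E[S\mid D=d]\to \bar S_\pm$ as $d\to0\pm$, then $\langle\phi(x)S\rangle\xrightarrow{p}\sum_\pm f_\pm \bar S_\pm\int_{\pm x>0}\phi$.*
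- *(c) $\sqrt N\langle\Phi(x)e\rangle\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\langle\Phi(x) ee^\top\Phi(x)^\top\rangle\xrightarrow{p}\Sigma$, where*
$$
\Sigma=\sum_\pm f_\pm\int_{\pm x>0}\Phi(x) S_\pm\Phi(x)^\top\mathrm dx. \tag{10}
$$

### C.2 Central limit theorem

*Proof of Theorem 2.* There are five steps.

1. *The weights converge.* Fix a side and a degree. Replacing $Z$ by $Z-z_\pm$ and $W$ by $W-\mu_\pm$ applies fixed invertible row and column operations to $\hat\Psi$, because $r_j$ contains the constant. By Lemma C.1(b), the centered matrix converges in probability to
$$
f_\pm\begin{pmatrix}\int K_jr_jr_j^\top&0\\0&C_\pm^\top\int K_j\end{pmatrix}. \tag{11}
$$
The upper block is positive definite, since a nonzero polynomial has finitely many roots. The lower block is invertible by assumption. For LS fits, only the upper block is present.

   Thus all fits exist with probability tending to one, and the coefficients $t^\top\hat\Psi^{-1}$ of a weight $\omega$ converge in probability whenever its target does. For such a weight, Lemma C.1(a,c) gives
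$$
\langle|\omega|\rangle=O_p(1),\qquad\langle\omega\varepsilon\rangle=O_p(N^{-1/2}).
$$
For an LS weight, it also gives $\langle\omega v\rangle=O_p(N^{-1/2})$.

2. *Every fitted coefficient has error $O_p(N^{-1/2})$.* Uniformly on each side of the window,
$$
Y=g_\pm(0)+hg_\pm'(0)\,x+0\cdot x^2+W^\top\gamma_\pm+\varepsilon+O(h^2).
$$
Apply (5) with a coordinate vector as the target. Each coefficient in either IV fit of $Y$ then differs from its counterpart in this display by $\langle\omega\{\varepsilon+O(h^2)\}\rangle=O_p(N^{-1/2})$. The same argument applies to the LS fits of $W=\mu(D)+v$. In particular, $\hat\delta-\delta$ and $\hat\beta-\mu_+$ are $O_p(N^{-1/2})$.

   So the target of $\ell_\pm$ converges, and step 1 applies to every $\ell_\bullet$ and $q_\bullet$. By Lemma C.1(b), $\langle\ell_\bullet x^2\rangle$ converges too. Hence each $a_\bullet$ has convergent coefficients, and $\langle|a_\bullet|\rangle=O_p(1)$.

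3. *Balance removes the bias.* By Taylor's theorem, $g_\pm(hx)$ and $\mu(hx)$ are quadratics in $x$ up to $o(h^2)$, uniformly on each side of the window. Therefore (6) gives
$$
\begin{aligned}
\langle a_\pm Y\rangle&=g_\pm(0)+\hat\beta^\top\gamma_\pm+\langle a_\pm\varepsilon\rangle+o_p(h^2),\\
\langle a_wW\rangle&=\mu_++\langle a_wv\rangle+o_p(h^2).
\end{aligned}
$$
Theorem 1 and (2) give $\tau_0=g_+(0)-g_-(0)+\mu_+^\top\delta$. Substituting into (7),
$$
\hat\tau-\tau_0=\langle\psi\rangle-(\hat\delta-\delta)^\top(\hat\beta-\mu_+)+o_p(h^2),\qquad\psi=(a_+-a_-)\varepsilon+a_w\hat\delta^\top v. \tag{12}
$$
The product is $O_p(N^{-1})$ by step 2. Hence $\sqrt N(\hat\tau-\tau_0)=\sqrt N\langle\psi\rangle+o_p(1)$.

4. *Normality.* Let $\Phi(x)e$ list the products of the entries of $e$ with the entries of $K_1r_1$ and $K_2r_2$, for both sides. The function $\Phi$ does not depend on $n$. By the form of the weights, $\psi=\hat s^\top\Phi(x)e$ for a vector $\hat s$ common to all observations. By step 2, $\hat s$ converges in probability to a constant $s$. Lemma C.1(c) and Slutsky's theorem give
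$$
\sqrt N\langle\psi\rangle\xrightarrow{d}\mathcal N(0,V),\qquad\langle\psi^2\rangle\xrightarrow{p}V,\qquad V=s^\top\Sigma s. \tag{13}
$$
Written out with (5), $\psi_i$ is the score $\hat{\mathbf s}^\top X_i$ of SS, apart from the choice between $\delta$ and $\hat\delta$, which does not affect $s$. They define their variance as the limit of $h^{-1}\mathbb E[(\mathbf s^\top X_i)^2]$, where $\mathbf s$ is the limit of $\hat{\mathbf s}$. It is therefore this $V$.

5. *Variance estimation.* By step 2, on the window,
$$
|\hat\varepsilon-\varepsilon|\le O_p(N^{-1/2})(1+|W|),
$$
and on its right half $|\hat v-v|\le O_p(N^{-1/2})$. The random factors are common to all observations. Hence $|\hat\psi-\psi|\le O_p(N^{-1/2})\,T$. Summing over the window, and using $\rho\le2$ and Lemma C.1(a),
$$
\langle(\hat\psi-\psi)^2\rangle\le O_p(N^{-2})\sum T_i^2\le O_p(N^{-2})\Big(\sum T_i^\rho\Big)^{2/\rho}=O_p(N^{2/\rho-2}).
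$$
This tends to zero because $\rho>1$. The triangle inequality and (13) now give $\hat V\xrightarrow{p}V$. ∎

### C.3 Variance formula

*Proof of Proposition 2.* Write the limit of an IV weight as $f_\pm^{-1}K_j\{P(x)+\pi^\top(Z-z_\pm)\}$, where $P$ is a polynomial of degree at most $j$. By (11), its limiting balance equations separate into two groups.

The equations for $r_j$, together with the symmetry of $K$, give $K_jP=\ell(|x|)$ for $\ell_\pm$ and $K_jP=q(|x|)$ for $q_\pm$. The same holds for the LS weights.

The remaining equations set $(\int K_j)C_\pm\pi$ equal to the limiting target for $W-\mu_\pm$. That target is zero for $q_\pm$ and $\ell_+$, and it is $\mu_+-\mu_-$ for $\ell_-$. So $\pi=\lambda$ for $\ell_-$, and $\pi=0$ otherwise.

The centered instrument contributes nothing to the limit of $\langle\ell_\bullet x^2\rangle$, which is thus $\int_0^\infty\ell x^2$. Consequently,
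$$
s^\top\Phi(x)e=\begin{cases}
f_+^{-1}\,k(x)\,(\varepsilon+\delta^\top v),&x>0,\\[2pt]
-f_-^{-1}\{k(|x|)+K(x)\lambda^\top(Z-z_-)\}\,\varepsilon,&x<0.
\end{cases}
$$
On the right, $\varepsilon+\delta^\top v$ is $Y-W^\top\gamma_-$ minus its mean given $D$. The formula now follows from (10) and (13).

For positivity, note that $\int_0^\infty k=1$ and $\int_0^\infty kx^2=0$, whereas $\int_0^\infty Kx^2>0$. So $k$ is not a multiple of $K$, and $\inf_c\int_0^\infty(k+cK)^2>0$. By Assumption 7(b), the second term of $V$ is positive. ∎

### C.4 Proof of the technical lemma

We use two classical facts about independent, centered variables $X_i$.

- For scalars and $1\le\rho\le2$, $\mathbb E|\sum X_i|^\rho\le2\sum\mathbb E|X_i|^\rho$ (von Bahr and Esseen, 1965, Theorem 2).
- For a triangular array of vectors, if $\sum\operatorname{Cov}(X_i)\to\Sigma$ and $\sum\mathbb E|X_i|^{2+\zeta}\to0$, then $\sum X_i\xrightarrow{d}\mathcal N(0,\Sigma)$. This is the Lyapunov case of van der Vaart (1998, Proposition 2.27), and $\Sigma$ may be singular.

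*Proof of Lemma C.1.* A change of variables gives
$$
\mathbb E\langle\phi S\rangle=h^{-1}\mathbb E[\phi(D/h)S]=\int\phi(x)\,\mathbb E[S\mid D=hx]\,f(hx)\,\mathrm dx. \tag{14}
$$

(a) Apply (14) to $|\phi|$ and $|S|$, then use Markov's inequality.

(b) By bounded convergence, (14) tends to the stated limit. By (14) again, $\mathbb E|\phi S|^\rho=O(h)$. The first fact then gives
$$
\mathbb E\big|\langle\phi S\rangle-\mathbb E\langle\phi S\rangle\big|^\rho=O(nh/N^\rho)=O(N^{1-\rho})\to0 .
$$

(c) The second claim is (b), applied entrywise. For the first, the vectors $X_i=N^{-1/2}\Phi(x_i)e_i$ are independent and centered. By (14), their covariances sum to $\Sigma+o(1)$, and $\sum\mathbb E|X_i|^{2+\zeta}=O(N^{-\zeta/2})\to0$. The second fact applies. ∎
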